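# The Price of Feedback in Monosynaptic Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Saccomano, McKenzie, Rotstein and Amarasingham (2024) estimate the number of spikes caused by a monosynapse while conditioning on the whole presynaptic train. We show that if the postsynaptic cell feeds back on its partner, their confidence interval can report a nonexistent synapse with probability tending to one. We then determine how well any method can do under arbitrary feedback with a positive loop delay.

The minimax results assume a known law for the presynaptic pattern in a coarse interval, a background rate of at most half a spike per interval, and no synaptic window shared by two intervals. The recording must also be long enough to allow one expected chance coincidence. For every such law we find the minimax absolute error, up to a factor depending only on the delay, and the exact limit of the normalized minimax squared error.

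Feedback raises a relative error $r$ to at most a delay-dependent multiple of $r^{2/3}$. This exponent is sharp for every delay shorter than the background timescale. For trials of a Poisson neuron whose dead time equals the window width, a delay no longer than that width changes the error from $\sqrt N$ to $\sqrt{N\log\cdots\log N}$. Here $N$ bounds the expected background count, and there is one logarithm for each window needed to cover an interval. We also give a confidence interval that stays valid in finite samples under feedback, for excitation and, under uniform positivity, for inhibition.

## 1 Introduction

Millisecond spike transmission from pyramidal cells to interneurons is a principal source of evidence about synapses in behaving animals [2]. Interval jitter separates such transmission from slower comodulation [3, 4]. Saccomano et al. [1] gave this separation a causal formulation, with an unbiased estimator of the causal spike count and an exact excitatory confidence interval.

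Their proofs use uniformity of the background spikes conditionally on the entire presynaptic train. Interneurons, however, inhibit pyramidal cells. When a postsynaptic spike can alter a later presynaptic spike, the presynaptic train carries information about where the background spikes fell, and this uniformity is lost.

This study asks how far the results of [1] can be extended to such circuits. We keep their causal model, including the invariance of the background under intervention. We allow the presynaptic cell to respond arbitrarily to hidden inputs and to the postsynaptic past. Under the restrictions of Section 3.2, the best attainable error is determined by a control problem. An estimator must offset the time spent in synaptic windows against the time spent outside them, without knowing how much of the latter remains. Matching lower bounds come from circuits in which a postsynaptic spike resets the presynaptic firing plan.

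The closest earlier work concerns panel data, where feedback is known to bias within-unit comparisons [5] and can prevent identification [6]. Bonhomme, Dano and Graham [7] characterize feedback-robust moments and efficiency bounds in discrete-time panels. Zhang [8] gives efficiency bounds for sums of latent variables. Theorem 1 is a result of this kind for spike trains. Slow rates caused by weak positivity are also known [9]. To our knowledge, the finite-sample characterization under feedback (Theorem 2), the two-thirds law (Theorem 4) and the iterated logarithm (Theorem 5) are new.

Several tools are borrowed. Lemma 1 is a version of Kallenberg's predictable sampling identities [10, 11]. Matching linear estimators to two-point bounds by duality follows Donoho and Liu [12]. The range condition in the proof of Theorem 1 follows van der Vaart [13]. Quadratic control with a terminal constraint is studied in [14].

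## 2 Preliminary considerations: a spurious synapse

Measure time in units of the background timescale, so that $\Delta=1$. A reference (presynaptic) spike at time $r$ opens a *window* of width $\delta\in(0,1)$, centered at $r+\tau$, where $\tau$ is the synaptic lag. Call the window's left endpoint its *onset*, and let $S$ be the union of the windows.

The target (postsynaptic) train $T$ is recorded in disjoint coarse intervals $\gamma_k=[s_k,s_k+1)$, with $s_1<\dots<s_n$. Let $q_k$ be the length of $S\cap\gamma_k$. The estimator of [1] is

$$
\hat\theta_{\rm syn}=\sum_{k}\frac{|T\cap S\cap\gamma_k|-q_k|T\cap\gamma_k|}{1-q_k}. \tag{1}
$$

**Example 1 (Feedback inhibition imitates excitation).** Let $0<\ell<1-\delta$, and suppose the reference has no effect on the target. Independently, each interval contains one uniformly placed target spike with probability $\Lambda>0$, and is otherwise empty. The reference opens a window at $s_k+1-\delta$ unless the target has fired in $[s_k,s_k+1-\delta-\ell)$.

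A target spike contributes $1$ to (1) with probability $\delta$. It contributes $-\delta/(1-\delta)$ with probability $\ell$, and otherwise nothing. Hence, almost surely,

$$
\frac{\hat\theta_{\rm syn}}{|T\cap S|}\longrightarrow 1-\frac{\ell}{1-\delta}.
$$

With 10 ms intervals, a 2 ms window and a 2 ms delay, three quarters of the chance coincidences are declared causal.

The confidence interval of [1] contains zero only if $|T\cap S|$ is at most an upper quantile of a sum of independent indicators with mean $\sum_kq_k|T\cap\gamma_k|$. This mean is asymptotic to $n\Lambda\delta(\ell+\delta)$, and the quantile exceeds it by $O(\sqrt n)$. But $|T\cap S|\sim n\Lambda\delta$ and $\ell+\delta<1$. The coverage therefore tends to zero.

The example lies outside the setting of [1], and shows that feedback requires a different method.

## 3 Monosynaptic causal inference model with feedback

### 3.1 Formulation

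Let $B$ be the background train, meaning the target spikes that would occur in the recorded intervals if the reference were silenced. As in [1], the estimand is

$$\theta=|T\cap S|-|B\cap S|.$$

Let $X$ be the set of onsets. The data are $(X,T)$. The *pattern* of interval $k$ is the finite set $X_k=(X-s_k)\cap(-\delta,1)$. Write $B_k$ and $T_k$ for the spikes in $\gamma_k$, shifted into $[0,1)$.

| Symbol | Description |
|---|---|
| $S(x)$, $F(x)$ | The part of $[0,1)$ covered by the windows of pattern $x$, and the remaining *free time* |
| $q(x)$, $p(x)$ | Their lengths, so $p=1-q$ |
| $\pi$, $\bar q$ | A law on patterns, and $\mathbb E_\pi q$ |
| $\ell$, $\ell_1$ | The loop delay, in $(0,\infty]$, and $\min(\ell,1)$ |
| $\Lambda$, $N$ | A ceiling on the background rate, and $n\Lambda$ |

For a function $g(t,x)$ of time and pattern, write

$$
\textstyle\int g=\int_0^1g(t,x)\,dt,\qquad \|g\|^2=\mathbb E_\pi\int g^2,\qquad B(g)=\sum_k\sum_{b\in B_k}g(b,X_k).
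$$

**Definition 1.** A function $g$ is *predictable* if it is a measurable function of $(t,\,x\cap(-\infty,t+\ell])$. It is *balanced* if $\int g=0$ for $\pi$-almost every pattern. A *weight* is a predictable $f$ with $\|f\|<\infty$ and $f(t,x)=1$ for $t\in S(x)$.

### 3.2 Assumptions

**A.1 Timescale separation.** The target follows one of the two models of [1]. In the excitatory model, $T$ consists of $B$ and those interaction points, all lying in $S$, that share no window with a background spike. In the inhibitory model, $T$ is obtained by deleting the background spikes in some windows. In both models $T\setminus S=B\setminus S$, so $\theta=|T|-|B|$.

**A.2 Conditional uniformity.** A hidden random element $U$ determines the counts $|B_k|$. Given $U$, the background spikes are independent and uniform in their intervals.

**A.3 Delayed feedback.** The set $X\cap(-\infty,t+\ell]$ is a measurable function of $(t,U,B\cap(-\infty,t))$.

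Thus a background spike needs time $\ell$ to alter a window. The mechanism is otherwise arbitrary. The case $\ell=\infty$, where $U$ determines $X$, is the feedforward setting of [1].

**A.4 Reference law and rate ceiling.** The average of the laws of $X_1,\dots,X_n$ is $\pi$. For every predictable $g\ge0$, we have $\mathbb E\,B(g)\le N\,\mathbb E_\pi\int g$.

The inequality says that the background rate, given the pattern up to time $t+\ell$, is at most $\Lambda$. Neither stationarity nor independence across intervals is required.

Let $\mathcal M_\ell$ be the class of circuits satisfying A.1–A.4, and define

$$
\mathcal R_\ell=\inf_{\hat\theta}\sup_{\mathcal M_\ell}\mathbb E|\hat\theta-\theta|,\qquad
\mathcal R^{(2)}_\ell=\inf_{\hat\theta}\sup_{\mathcal M_\ell}\mathbb E(\hat\theta-\theta)^2 .
$$

Estimators may depend on $\pi$, $\Lambda$ and $\ell$. The lower bounds need one more condition.

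**A.5 Moderate rate and unshared windows.** We have $\Lambda\le1/2$. In addition, either $s_{k+1}\ge s_k+1+\delta$ for all $k$ (*separate trials*), or $\pi$-almost every pattern lies in $[0,1-\delta]$.

For 10 ms intervals, this allows background rates up to 50 Hz. All our lower bounds use excitatory circuits only.

### 3.3 Point estimation

Each weight defines an estimator, whose error follows from A.1:

$$
\hat\theta_f=\sum_k\sum_{t\in T_k}f(t,X_k),\qquad \hat\theta_f-\theta=B(f). \tag{2}
$$

Let $V_\ell=\inf\{\|f\|^2: f\text{ is a balanced weight}\}$, with $\inf\emptyset=\infty$.

**Theorem 1.**

*(a) Under A.1–A.4, every balanced weight satisfies $\mathbb E(\hat\theta_f-\theta)=0$ and $\mathbb E(\hat\theta_f-\theta)^2\le N\|f\|^2$.*

*(b) Fix $\pi$, $\Lambda$ and $\ell$, with $\bar q>0$. Under A.5, $\mathcal R_\ell^{(2)}/N\to V_\ell$ as $n\to\infty$, including when $V_\ell=\infty$.*

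**Proof Idea:** Predictable weighting preserves the moments of uniform points. A perturbation that approximates the optimal weight gives the lower bound (Appendices 5.1 and 5.3).

When $\ell\ge1$, every function is predictable. By Cauchy–Schwarz, the best balanced weight is then $-q/(1-q)$ on the free time, and $V_\ell=\mathbb E_\pi[q/(1-q)]$. This recovers (1). For shorter delays that weight need not be predictable.

A balanced weight may be very costly, or may not exist. The general answer trades imbalance against variance:

$$
\Psi_\ell=\inf_{\text{weights }f}\Big\{\sqrt N\,\|f\|+N\,\mathbb E_\pi\big|{\textstyle\int} f\big|\Big\}. \tag{3}
$$

**Theorem 2.** *For every $n$, $\pi$ and $\ell>0$ satisfying A.5 and $N\bar q\ge1$,*

$$
\frac{\Psi_\ell}{64}\ \le\ \mathcal R_\ell\ \le\ \frac{\Psi_\ell}{\sqrt{\ell_1}} .
$$

*The upper bound needs neither of these two conditions, and uses only estimators of the form (2).*

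**Proof Idea:** A dual solution of (3) specifies how background firing should covary with the reference's firing plan. Feedback then erases the part of this covariation that is not predictable. The result is a circuit that is hard to distinguish from a feedforward circuit with a different causal effect (Appendices 5.1 and 5.2).

No positivity assumption is needed in Theorem 2.

### 3.4 Confidence intervals

Fix $\varepsilon\in(0,1)$ in advance. In each interval, select the first $\varepsilon$ units of free time. If necessary, make up the shortfall with the last part of the window time:

$$
D(x)=\Big\{t\in F(x):\int_0^t\mathbf 1_F\le\varepsilon\Big\}\ \cup\ \Big\{t\in S(x):\int_0^t\mathbf 1_S>1-\varepsilon\Big\}.
$$

Put $Y^+=\sum_k|T_k\cap D(X_k)|$ and $Y^-=\sum_k|T_k\cap D(X_k)\cap F(X_k)|$. Let $\mathcal C$ be the set of integers $h\le|T|$ for which the law $\mathrm{Bin}(|T|-h,\varepsilon)$ gives mass greater than $\alpha/2$ to each of $[Y^-,\infty)$ and $[0,Y^+]$.

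**Theorem 3.** *Under A.1–A.3, $\mathbb P(\theta\in\mathcal C)\ge1-\alpha$ in the excitatory model. The same holds in the inhibitory model if every $q_k\le1-\varepsilon$ almost surely.*

**Proof Idea:** Whatever the feedback, the number of selected background spikes is exactly binomial (Appendix 5.1).

This interval requires no knowledge of $\pi$, $\Lambda$ or $\ell$. We do not claim that it has optimal length for every $\pi$. The next result shows that any valid interval pays for the possibility of feedback even when none is present.

**Proposition 1.** *Consider a sequence of problems satisfying A.5, with $N\bar q\ge1$ and $\Psi_\ell/\sqrt{N\bar q}\to\infty$. Each has a feedforward circuit in which any interval with coverage $1-\alpha$ throughout $\mathcal M_\ell$ has length at least $\Psi_\ell/3$ with probability at least $1/3-2\alpha-o(1)$.*

**Proof:** Appendix 5.2.

## 4 Limits of causal inference in simple circuits

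### 4.1 A two-thirds law

**Theorem 4.**

*(a) For every $n$, $\pi$ and $\ell>0$ satisfying A.5 and $N\bar q\ge1$,*

$$
\frac{\mathcal R_\ell}{N}\le\frac{80}{\sqrt{\ell_1}}\Big(\frac{\mathcal R_\infty}{N}\Big)^{2/3}.
$$

*(b) Let $0<\ell<1$ and $\Lambda\le1/2$. Suppose that the intervals are separate trials or that $\ell<1-\delta$. For each $n$ with $N\ge1/\delta$, there is a law $\pi$, with $0<q<1$ almost surely, such that*

$$
\mathcal R_\infty\le C\sqrt N\qquad\text{and}\qquad \mathcal R_\ell\ge N^{2/3}/256 .
$$

*Here $C$ depends only on $\delta$ and $\ell$. There is also a single such law, independent of $n$, for which $\mathcal R_\infty\le C\sqrt N$ and $\mathcal R_\ell\ge cN^{2/3}/\log^2N$ for all large $N$, with $c>0$ an absolute constant.*

**Proof Idea:** Part (a) uses only the earliest free time. In part (b), a short gap precedes a burst that occasionally lasts to the end of the interval. A feedforward analysis weights the gap heavily only when the burst lasts. Under feedback, the weight must be chosen before this is known (Appendix 5.4).

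So the positivity assumption of [1], even together with a finite variance for (1), does not secure a root-$N$ error in a recurrent circuit. It secures $N^{2/3}$, and no smaller power.

### 4.2 A refractory Poisson neuron

Let the onsets in a trial be $x_1=G_1$ and $x_{j+1}=x_j+\delta+G_{j+1}$, where the gaps $G_j$ are independent exponential variables of rate $\rho$. This is a Poisson neuron with dead time $\delta$ that is ready to fire when the trial starts. Let $\pi$ be the law of its pattern. Write $\log^{(J)}$ for the $J$-fold iterated logarithm.

**Theorem 5.** *Assume separate trials and $\Lambda\le1/2$, and put $J=\lceil1/\delta\rceil$. As $n\to\infty$ with the other parameters fixed,*

$$
\mathcal R_\ell\asymp
\begin{cases}
\sqrt{N\log^{(J)}N}, & 0<\ell\le\delta,\\[2pt]
\sqrt N, & \ell>\delta .
\end{cases}
$$

**Proof Idea:** With a short delay, the gaps are revealed one at a time. In the backward recursion for (3), each gap replaces the remaining cost by a multiple of its logarithm (Appendix 5.5).

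For this neuron the root-$N$ rate is lost exactly when $\ell\le\delta$, although the loss is very small.

## 5 Appendix

### 5.1 Predictable sampling and the upper bounds

**Lemma 1** (cf. [10, 11]). *Assume A.2 and A.3. Let $\phi$ be bounded and predictable, with $\int_0^1\phi(t,X_k)\,dt=c$ almost surely for every $k$. Then*

$$
\mathbb E\Big[\prod_k\prod_{b\in B_k}\phi(b,X_k)\,\Big|\,U\Big]=c^{|B|}.
$$

*Proof.* It suffices to treat one interval, conditionally on $U$ and the background in earlier intervals. Let its spikes be $b_1<\dots<b_m$, put $b_0=0$, and suppress $X_k$ from the notation. Set $H(t)=c-\int_0^t\phi$. Almost surely, $|H(t)|\le(1-t)\sup|\phi|$. We show that the bounded sequence

$$
M_j=\Big(\frac{H(b_j)}{1-b_j}\Big)^{m-j}\prod_{i=1}^j\phi(b_i),\qquad 0\le j\le m,
$$

is a martingale.

Condition on $b_1,\dots,b_j$, and put $r=m-j\ge1$. Then $b_{j+1}$ has density $r(1-s)^{r-1}/(1-b_j)^r$ on $(b_j,1)$. By A.3, on $(b_j,b_{j+1}]$ the function $\phi$ agrees with a nonrandom function $\phi_j$, namely its value when no further spike has yet occurred.

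Put $H_j(s)=H(b_j)-\int_{b_j}^s\phi_j$. Since $H_j(b_{j+1})=H(b_{j+1})$, we have $|H_j(s)|\le(1-s)\sup|\phi|$ for almost every $s\in(b_j,1)$. Continuity gives $H_j(1)=0$. Therefore

$$
\mathbb E\Big[\phi(b_{j+1})\Big(\frac{H(b_{j+1})}{1-b_{j+1}}\Big)^{r-1}\Big]
=\frac{\int_{b_j}^1r\,\phi_jH_j^{\,r-1}}{(1-b_j)^r}
=\Big(\frac{H(b_j)}{1-b_j}\Big)^r .
$$

Thus $\mathbb EM_m=M_0=c^m$. ∎

**Proof of Theorem 3.** The indicator $\mathbf 1_D$ is predictable, and $D$ has length $\min(p,\varepsilon)+(\varepsilon-p)_+=\varepsilon$. Apply Lemma 1 to $\phi=1+(z-1)\mathbf 1_D$. Given $U$, the count $Y=B(\mathbf 1_D)$ has generating function $(1-\varepsilon+\varepsilon z)^{|B|}$, so it is $\mathrm{Bin}(|B|,\varepsilon)$.

In the excitatory model, $Y^-\le Y\le Y^+$. If every $q_k\le1-\varepsilon$, then $Y^-=Y=Y^+$ in either model. Since $|T|-\theta=|B|$, the value $\theta$ is excluded only if one of the two binomial tail probabilities at $Y$ is at most $\alpha/2$. This has probability at most $\alpha$. ∎

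For the remaining upper bounds, let $e=\mathbf 1_{[1-\ell_1,1)}$ and define

$$\Pi g=g-\ell_1^{-1}\big({\textstyle\int} g\big)\,e .$$

For $t\ge1-\ell_1$, the set $x\cap(-\infty,t+\ell]$ is the whole pattern. So $\Pi g$ is predictable and balanced whenever $g$ is predictable with $\|g\|<\infty$. Moreover,

$$\|\Pi g\|\le\|g\|/\sqrt{\ell_1}. \tag{4}$$

To see this, fix a pattern and put $v=\Pi g$. Then $(\int ve)^2=(\int v(e-\ell_1))^2\le\ell_1(1-\ell_1)\int v^2$. Since $g-v$ is a multiple of $e$, we get $\int g^2\ge\int v^2-(\int ve)^2/\ell_1\ge\ell_1\int v^2$.

**Lemma 2.** *Under A.2–A.4, every balanced predictable $g$ with $\|g\|<\infty$ satisfies $\mathbb EB(g)=0$ and $\mathbb EB(g)^2\le N\|g\|^2$.*

*Proof.* For bounded $g$, apply Lemma 1 to $1+zg$. The coefficients of $z$ and $z^2$ give $\mathbb E[B(g)\mid U]=0$ and $\mathbb E[B(g)^2\mid U]=\mathbb E[B(g^2)\mid U]$. Now use A.4.

In general, let $g_m$ be $g$ truncated at $\pm m$. By (4), the bounded balanced functions $\Pi g_m$ converge to $g$ in norm. By A.4, $B(\Pi g_m)\to B(g)$ in $L^1$. This gives the mean. Fatou's lemma along a subsequence gives the second moment. ∎

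Theorem 1(a) follows from (2) and Lemma 2. For the upper bound in Theorem 2, combine Lemma 2, (4) and A.4:

$$
\mathbb E|B(f)|\le\mathbb E|B(\Pi f)|+\mathbb E\,B(|f-\Pi f|)\le\sqrt{N/\ell_1}\,\|f\|+N\,\mathbb E_\pi\big|{\textstyle\int} f\big| .
$$

### 5.2 Resetting circuits and the finite-sample lower bound

Work in $L^2(dt\otimes\pi)$, and let $Q$ be conditional expectation given $(t,x\cap(-\infty,t+\ell])$. Patterns form a standard Borel space. So $Q$ is integration against a regular conditional law $K(t,x;\cdot)$ on patterns that agree with $x$ up to time $t+\ell$.

**Lemma 3.** *Assume A.5. Let $a$ be a constant and $\zeta$ a measurable function of the pattern, with $0\le\zeta\le a\le\Lambda$. Put $m=Q\zeta$. Then $\mathcal M_\ell$ contains an excitatory circuit with independent, identically distributed intervals, in which $X_k\sim\pi$ and $|T_k|\le1$. Given $X_k=x$:*

- *a background spike occurs at $t$ with density $m(t,x)$;*
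- *a causal spike occurs at $t$ with density $(a-m(t,x))\mathbf 1_{S(x)}(t)$.*

*In particular, the observed spike has density $h=a\mathbf 1_S+m\mathbf 1_F$, and*

$$\operatorname{Var}\theta\le\mathbb E\theta=n\,\mathbb E_\pi[(a-\zeta)q]. \tag{5}$$

*If $\zeta$ is constant, the circuit can be taken to be feedforward.*

*Proof.* Independently for each interval, draw a planned pattern $x$ together with one of three types, according to the following joint law.

| Type | Probability |
|---|---|
| One background spike | $\zeta(x)\,\pi(dx)$ |
| No background spike, and a candidate spike at $t$ | $(a-m(t,x))\mathbf 1_{S(x)}(t)\,dt\,\pi(dx)$ |
| Neither | $(1-\int h)\,\pi(dx)$ |

These masses are nonnegative. They sum to one because $\mathbb E_\pi\int m=\mathbb E_\pi\zeta$. Let $U$ contain all these draws and independent auxiliary uniform variables.

In an interval of the first type, place the background spike $b$ uniformly and independently of $U$. In response, the reference redraws its pattern from $K(b,x;\cdot)$, using an auxiliary variable. Only onsets later than $b+\ell$ change. In the other types, the reference follows its plan. By A.5, the patterns can be placed on one time axis without altering each other. Hence A.2 and A.3 hold.

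Under any imposed reference train, define the interaction points to be the candidate spikes covered by its windows. In the observed circuit every candidate is covered. By A.5, it almost surely shares no window with a background spike, so it belongs to $T$. This gives A.1.

For measurable $g\ge0$, the symmetry of $Q$ gives

$$
\mathbb E\sum_{b\in B_k}g(b,X_k)=\langle\zeta,Qg\rangle=\langle m,g\rangle .
$$

So the background spike and the final pattern have joint density $m$. Summing over the three types gives $X_k\sim\pi$. Since $m\le\Lambda$, A.4 holds.

The effect $\theta$ is binomial with success probability $\langle a-m,\mathbf 1_S\rangle$. This equals $\langle a-\zeta,\mathbf 1_S\rangle$ because $\mathbf 1_S$ is predictable, which proves (5). For constant $\zeta$, omitting the redraw gives the same law. ∎

Let $\mathcal H$ be the Hilbert space of square-integrable predictable functions that vanish on $S$. Define $A:\mathcal H\to L^2(\pi)$ by $Aw=\int w$. This operator has norm at most one, and its adjoint is $A^*\xi=\mathbf 1_FQ\xi$. The weights are exactly the functions $f=\mathbf 1_S-w$ with $w\in\mathcal H$, and they satisfy

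$$\|f\|^2=\bar q+\|w\|^2,\qquad{\textstyle\int} f=q-Aw. \tag{6}$$

**Proof of the lower bound in Theorem 2.** Put $\mu=N\bar q\ge1$.

*Step 1: chance coincidences.* Let $P_0$ be the feedforward circuit of Lemma 3 with $a=\Lambda$ and $\zeta=\Lambda/2$. Given the data, each spike in $S$ is causal independently with probability $1/2$. So $|T\cap S|/2$ is a conditional median of $\theta$.

The variable $W=2\theta-|T\cap S|$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. It has $\mathbb EW^2=\mu$ and $\mathbb EW^4\le\mu+3\mu^2\le4\mu^2$. By Hölder's inequality,

$$
\mathcal R_\ell\ge\tfrac12\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{2(\mathbb EW^4)^{1/2}}\ge\frac{\sqrt\mu}{4}. \tag{7}
$$

*Step 2: duality.* Define a seminorm on $L^1(\pi)$ by

$$\omega(y)=\inf_{w\in\mathcal H}\big\{\sqrt N\|w\|+N\,\mathbb E_\pi|y-Aw|\big\}.$$

By (6), $\Psi_\ell\le\sqrt\mu+\omega(q)$. By the Hahn–Banach theorem, some linear functional dominated by $\omega$ takes the value $\omega(q)$ at $q$. Since $\omega(y)\le N\mathbb E_\pi|y|$, it has the form $y\mapsto N\mathbb E_\pi[\xi y]$ with $|\xi|\le1$. Using also $\omega(Aw)\le\sqrt N\|w\|$, we obtain

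$$N\,\mathbb E_\pi[\xi q]=\omega(q),\qquad\|A^*\xi\|\le N^{-1/2}.$$

*Step 3: two circuits.* Let $P_1$ be the circuit with $a=\Lambda$ and $\zeta=\Lambda(1-\xi)/2$. By (5), the means $\bar\theta_i=\mathbb E_i\theta$ differ by $\omega(q)/2$, and both variances are at most $\mu$.

The observed spike densities differ by $\frac\Lambda2A^*\xi$, which vanishes on $S$. Under $P_0$, the density on $F$ is $\Lambda/2$, and an interval is empty with conditional probability at least $1-\Lambda$. So the $\chi^2$ divergence of one interval's data is at most

$$
\Big(\frac\Lambda2+\frac{\Lambda^2}{4(1-\Lambda)}\Big)\|A^*\xi\|^2\le\frac{3}{4n}.
$$

The Kullback–Leibler divergence of the full data is therefore at most $3/4$. By Pinsker's inequality, the total variation distance is at most $\sqrt{3/8}<2/3$. Integrating against the minimum of the two densities shows that every estimator satisfies

$$\mathbb E_0|\hat\theta-\bar\theta_0|+\mathbb E_1|\hat\theta-\bar\theta_1|\ge\omega(q)/6 .$$

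Hence $\omega(q)\le12(\mathcal R_\ell+\sqrt\mu)$. With (7), this gives $\Psi_\ell\le12\mathcal R_\ell+13\sqrt\mu\le64\mathcal R_\ell$. ∎

**Proof of Proposition 1.** Use the same two circuits. Their means differ by at least $(1/2-o(1))\Psi_\ell$. By Chebyshev's inequality, under $P_i$ the interval comes within $\Psi_\ell/20$ of $\bar\theta_i$ with probability at least $1-\alpha-o(1)$. By the total variation bound, under $P_0$ it comes that close to both means with probability at least $1/3-2\alpha-o(1)$. On this event its length is eventually at least $\Psi_\ell/3$. ∎

### 5.3 The exact constant

**Proof of Theorem 1(b).** Part (a) gives $\mathcal R_\ell^{(2)}\le NV_\ell$. For the converse, fix a bounded function $\xi$ of the pattern, and put

$$
f_\xi=\mathbf 1_S-A^*\xi,\qquad d_\xi=\bar q+\mathbb E_\pi[\xi q],\qquad I_\xi=\|f_\xi\|^2+\mathbb E_\pi\big({\textstyle\int} f_\xi\big)^2 .
$$

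Take $0<\lambda<a_0<\Lambda$. For $|\eta|\le\eta_0$, with $\eta_0$ small, apply Lemma 3 with $a=a_0+\lambda\eta$ and $\zeta=\lambda(1-\eta\xi)$. Then

$$
h_\eta=h_0+\lambda\eta f_\xi,\qquad \mathbb E_\eta\theta=n\{(a_0-\lambda)\bar q+\lambda\eta d_\xi\}.
$$

The likelihood of one interval is affine in $\eta$, bounded, and bounded away from zero. Its Fisher information $\mathcal I(\eta)$ is therefore continuous. Both $h_0$ and $1-\int h_0$ are at least $\lambda$, so $\mathcal I(0)\le\lambda I_\xi$.

Choose a smooth prior density on $[-\eta_0,\eta_0]$ that vanishes at the endpoints and has finite Fisher information $\mathcal I_*$. The van Trees inequality [15] states that every estimator of $\eta$ has Bayes squared error at least $1/(n\sup\mathcal I+\mathcal I_*)$. Apply this to the affine function $\mathbb E_\eta\theta$. Pass to $\theta$ by Minkowski's inequality and (5). Letting $n\to\infty$ and then $\eta_0\to0$ gives

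$$
\liminf_n\sqrt{\mathcal R_\ell^{(2)}/n}\ \ge\ |d_\xi|\sqrt{\lambda/I_\xi}-\sqrt{a_0-\lambda}.
$$

Letting $\lambda\uparrow\Lambda$ gives $\liminf_n\mathcal R_\ell^{(2)}/N\ge d_\xi^2/I_\xi$. It remains to choose $\xi$.

*Case 1: $V_\ell<\infty$.* Let $w^*$ be the solution of $Aw=q$ of least norm. By (6), $V_\ell=\bar q+\|w^*\|^2$. Since $w^*\in(\ker A)^\perp=\overline{\operatorname{ran}A^*}$, there are bounded $\xi_j$ with $A^*\xi_j\to w^*$. Then $\mathbb E_\pi[\xi_jq]=\langle A^*\xi_j,w^*\rangle\to\|w^*\|^2$, and $\int f_{\xi_j}\to0$ in $L^2(\pi)$. Both $d_{\xi_j}$ and $I_{\xi_j}$ therefore tend to $V_\ell$.

*Case 2: $V_\ell=\infty$.* Suppose that $|\mathbb E_\pi[\xi q]|\le C\|A^*\xi\|$ for some $C$ and all bounded $\xi$. The Riesz representation theorem would then give $w\in\mathcal H$ with $Aw=q$, a contradiction. So there are bounded $\xi_j$ with $\|A^*\xi_j\|\le1$ and $d_{\xi_j}\to\infty$. Along this sequence $I_{\xi_j}\le6$. ∎

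### 5.4 The two-thirds law

**Proof of Theorem 4(a).** Put $r=\Psi_\infty/N$. Since $5\cdot64^{2/3}=80$, it suffices by Theorem 2 to prove $\Psi_\ell/N\le5r^{2/3}$.

Equation (6) and the weight $\mathbf 1_S$ give $\sqrt{\bar q/N}\le r\le\sqrt{\bar q/N}+\bar q\le2$. In particular, $r\le2r^{2/3}$. Set $\varepsilon=1/(Nr^{4/3})$.

If $\varepsilon>1/2$, the weight $\mathbf 1_S$ gives $\Psi_\ell/N\le r+Nr^2\le4r^{2/3}$.

Otherwise let $\beta=\pi(p<\varepsilon)$. On $\{p<\varepsilon\}$, every weight $f$ for the delay $\infty$ satisfies

$$\tfrac12\le q\le\big|{\textstyle\int} f\big|+\big(\varepsilon{\textstyle\int} f^2\big)^{1/2}.$$

Integrating over this event gives $\beta/2\le\mathbb E_\pi|\int f|+\sqrt{\varepsilon\beta}\,\|f\|$. Taking the infimum over $f$,

$$\beta/2\le r\max\{1,\sqrt{N\varepsilon\beta}\}=\max\{r,\ r^{1/3}\sqrt\beta\}.$$

Hence $\beta\le4r^{2/3}$.

Now take $f=1-\varepsilon^{-1}\mathbf 1_{D\cap F}$, with $D$ as in Section 3.4. This is a weight for every delay. It has $\int f^2\le1/\varepsilon$ and $|\int f|\le\mathbf 1\{p<\varepsilon\}$. Therefore $\Psi_\ell/N\le(N\varepsilon)^{-1/2}+\beta\le5r^{2/3}$. ∎

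**Proof of Theorem 4(b).** Choose $y\in(\ell,1)$ with $y\ge1-\delta$, taking $y=1-\delta$ when $\ell<1-\delta$. Put

$$\eta=\min\{1-y,\ y-\ell,\ (1-\delta)/2\},\qquad t_j=\eta2^{-j}.$$

Given probabilities $(\nu_j)_{j\ge1}$, define $\pi$ in three steps:

1. Draw $j$ with probability $\nu_j$.
2. Place a fixed finite set of onsets whose windows cover exactly $[t_j,1-\eta]$.
3. With probability $2^{-j}$, add an onset at $y$.

The added window covers $[1-\eta,1)$. The free time therefore has length $t_j$ with the added onset, and $t_j+\eta$ without it. So $\delta\le q<1$ and $N\bar q\ge1$, and A.5 holds. Also

$$V_\infty\le\mathbb E_\pi[1/p]\le\sum_j\nu_j\big(2^{-j}/t_j+1/\eta\big)=2/\eta .$$

Theorem 1(a) gives $\mathcal R_\infty\le\sqrt{2N/\eta}$.

Let $f$ be a weight for the delay $\ell$. Since $t_j+\ell<y$, the number $u_j=-\int_0^{t_j}f\,dt$ is the same for both patterns with index $j$. Hence

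$$
\|f\|^2\ge\nu_j2^ju_j^2,\qquad\mathbb E_\pi\big|{\textstyle\int} f\big|\ge\nu_j2^{-j}|1-t_j-u_j| .
$$

As $t_j\le1/4$, either $u_j\ge1/4$ or $1-t_j-u_j\ge1/2$. Choose $j\ge1$ with $N^{1/3}\le2^j\le2N^{1/3}$. In both cases the objective in (3) is at least $\nu_jN^{2/3}/4$. Theorem 2 now gives $\mathcal R_\ell\ge\nu_jN^{2/3}/256$.

For the first claim, take $\nu_j=1$ at this index. For the second, take $\nu_j=1/(j(j+1))$ for all $j$. ∎

### 5.5 The iterated logarithm

**Proof of Theorem 5.** By Theorem 2, it suffices to find the order of $\Psi_\ell$. Write weights as $f=1-g$, with $g$ supported on the free time.

*Long delays.* Let $\ell>\delta$. The free time in $[0,\ell_1)$ has length $L\ge\min(G_1+G_2,\ \ell_1-\delta)$. The function $g=L^{-1}\mathbf 1_{F\cap[0,\ell_1)}$ is predictable, with $\int g=1$ and $\|g\|^2=\mathbb E[1/L]<\infty$. So $\Psi_\ell=O(\sqrt N)$. By (6), also $\Psi_\ell\ge\sqrt{N\bar q}$.

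*Short delays.* Now let $\ell\le\delta$. Gap $j$ starts at $(j-1)\delta+G_1+\dots+G_{j-1}$, so only the first $J$ gaps can meet $[0,1)$. We use the identity

$$
\min_u\Big\{\frac{u^2}{G}+v(d-u)^2\Big\}=\frac{d^2}{G+1/v},\qquad\text{attained at }u=\frac{dG}{G+1/v}. \tag{8}
$$

Let $\Phi(v)=\mathbb E[1/(G_1+1/v)]$. Then $\Phi(v)\sim\rho\log v$ as $v\to\infty$. Its $J$-fold composition therefore satisfies $\Phi^{\circ J}(N^{1/4})\asymp\log^{(J)}N$.

*Lower bound.* Let $d_j$ be one minus the integral of $g$ over the parts of the first $j$ gaps in $[0,1)$, clipped to $[0,1]$. For $t$ in gap $j$, we have $t+\ell\le x_j+\delta<x_{j+1}$. So $d_j$ depends only on $G_1,\dots,G_j$. Clipping does not increase increments, and Cauchy–Schwarz gives

$$
{\textstyle\int} g^2\ge\sum_{j=1}^J\frac{(d_{j-1}-d_j)^2}{G_j}.
$$

Also $|\int f|\ge d_J^2$. Apply (8) for $j=J,\dots,1$ in turn, using the independence of $G_j$ and $d_{j-1}$. Since $d_0=1$,

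$$\|g\|^2+N^{1/4}\,\mathbb E_\pi\big|{\textstyle\int} f\big|\ge\Phi^{\circ J}(N^{1/4}).$$

If $\mathbb E_\pi|\int f|\ge N^{-1/4}$, the objective in (3) is at least $N^{3/4}$. Otherwise $\|g\|^2\ge\Phi^{\circ J}(N^{1/4})-1$, and $\|f\|\ge\|g\|-1$. In both cases the objective is at least a constant times $\sqrt{N\log^{(J)}N}$ for large $N$.

*Upper bound.* Put $c=\min\{\ell,\ (1-(J-1)\delta)/J\}>0$. Define $v_J=N$ and $v_{j-1}=\Phi(v_j)+1/c$, so that $v_0=O(\log^{(J)}N)$.

Build $g$ by distributing unit mass over the gaps. Let $d_j$ now be the mass left after gap $j$, with $d_0=1$.

- If $G_j\ge c$, spread all the remaining mass evenly over the first $c$ units of the gap, and stop.
- If $G_j<c$, spread the mass $d_{j-1}G_j/(G_j+1/v_j)$ evenly over the gap.

Since $c\le\ell$, this rule is predictable. Since $(J-1)\delta+Jc\le1$, all the mass it places lies in $[0,1)$. By (8),

$$
\mathbb E\Big[\int_{\text{gap }j}g^2+v_jd_j^2\,\Big|\,G_1,\dots,G_{j-1}\Big]\le v_{j-1}d_{j-1}^2 .
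$$

Summing over $j$ gives $\|g\|^2+N\,\mathbb Ed_J^2\le v_0$. As $\int f=d_J$, we conclude that $\Psi_\ell\le\sqrt N\,(1+2\sqrt{v_0})$. ∎

## References

[1] Z. Saccomano, S. McKenzie, H. G. Rotstein and A. Amarasingham. A causal inference approach of monosynapses from spike trains. arXiv:2405.02786, 2024.

[2] D. F. English et al. Pyramidal cell–interneuron circuit architecture and dynamics in hippocampal networks. *Neuron* 96, 2017.

[3] A. Amarasingham, M. T. Harrison, N. G. Hatsopoulos and S. Geman. Conditional modeling and the jitter method of spike resampling. *J. Neurophysiol.* 107, 2012.

[4] J. Platkiewicz, Z. Saccomano, S. McKenzie, D. English and A. Amarasingham. Monosynaptic inference via finely-timed spikes. *J. Comput. Neurosci.* 49, 2021.

[5] S. Nickell. Biases in dynamic models with fixed effects. *Econometrica* 49, 1981.

[6] G. Chamberlain. Feedback in panel data models. *J. Econometrics* 226, 2022.

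[7] S. Bonhomme, K. Dano and B. S. Graham. Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569, 2025, revised 2026.

[8] C.-H. Zhang. Estimation of sums of random variables: examples and information bounds. *Ann. Statist.* 33, 2005.

[9] S. Khan and E. Tamer. Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2010.

[10] O. Kallenberg. Spreading and predictable sampling in exchangeable sequences and processes. *Ann. Probab.* 16, 1988.

[11] O. Kallenberg. General Wald-type identities for exchangeable sequences and processes. *Probab. Theory Related Fields* 83, 1989.

[12] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, III. *Ann. Statist.* 19, 1991.

[13] A. van der Vaart. On differentiable functionals. *Ann. Statist.* 19, 1991.

[14] S. Ankirchner, M. Jeanblanc and T. Kruse. BSDEs with singular terminal condition and a control problem with constraints. *SIAM J. Control Optim.* 52, 2014.

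[15] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
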